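\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathsf T}
\newcommand{\ii}{\mathrm i}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Momentum and the law of the excess loss:\\ convex order, tails, and the two learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a minimizer, the mean excess loss of the stochastic heavy ball method and of \textsc{Adam} depends asymptotically on the momentum parameters only through the effective learning rate. We ask what momentum does to the rest of the distribution. For the general algorithm of Barakat, Bianchi, Hachem and Schechtman, we show that adding momentum at a fixed effective rate contracts the limiting excess loss in the convex order, whatever the Hessian and the noise covariance. More generally, one tuning is less risky than another on every problem if and only if neither its effective nor its raw learning rate is larger. We determine the upper quantiles of the limit up to universal constants: momentum can turn $d\log(1/\delta)$ into $d+\log(1/\delta)$. In exchange, the largest error along the eigendirections becomes stochastically larger. The classification remains exact for constant stepsizes on Gaussian quadratic problems, up to the boundary of stability. The dominance over stochastic gradient descent extends to positive combinations of momentum variables, and can fail for signed ones.
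\end{abstract}

\tableofcontents

\section{Introduction}

Let $F(x)=\EE f(x,\xi)$ be a smooth, possibly non-convex function on $\RR^d$, to be minimized from the gradients $\nabla f(\cdot,\xi_n)$ along an i.i.d.\ sample $(\xi_n)$. Momentum methods move the iterate along a running average of these gradients, and so they have two learning rates. The \emph{raw} rate is the coefficient with which a fresh gradient moves the iterate. The \emph{effective} rate is the total weight that this gradient receives over all later steps. For a momentum coefficient $\beta$, the two differ by the factor $1-\beta$.

It is commonly held that only the effective rate matters when the steps are small and the noise dominates \cite{yuan,wang}. Barakat, Bianchi, Hachem and Schechtman \cite{bbhs} proved a central limit theorem, with an explicit covariance, for an algorithm that contains the stochastic heavy ball and \textsc{Adam}. Their formula confirms this view for the mean of the excess loss $F(x_n)-F(x_\star)$. The raw rate enters the formula only off the diagonal. Hence two tunings with the same effective rate have covariances whose difference is zero or indefinite, and neither the mean loss nor the order of symmetric matrices can rank them. This leads to our question.
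\begin{quote}
\emph{Can two momentum tunings be ranked by the law of their excess loss, without knowing anything about the Hessian or the noise?}
\end{quote}

We give a complete answer. At a fixed effective rate, more momentum lowers the expectation of every convex function of the limiting loss. Across all tunings, dominance for all nondecreasing convex functions on all problems is exactly the product order on the two rates. Momentum thus has a statistical benefit over Stochastic Gradient Descent (SGD) that the mean does not detect. The benefit can be as large as a factor of order $d$ on the upper quantiles. We also identify a criterion for which momentum is never helpful, namely the maximal error along the eigendirections.

The proofs rest on two facts. Lowering the raw rate multiplies the covariance, entry by entry, by a correlation matrix. Lowering the effective rate decreases the covariance as a symmetric matrix, by Littlewood's subordination principle. Both facts have exact counterparts for constant stepsizes.

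\medskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:dec} states the results for the algorithm of \cite{bbhs}. Section~\ref{sec:ext} treats constant stepsizes and several momentum variables. The proofs are in Sections~\ref{sec:pdec} and~\ref{sec:pext}.

\medskip
\noindent\textbf{Notations.}
For matrices, $A\circ B$ is the entrywise product and $\|A\|$ is the spectral norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. We write $A\prec B$ if the spectrum of the symmetric matrix $A$ is majorized by that of $B$, that is, if it is a convex combination of permutations of the spectrum of $B$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The vector of ones is $\mathbf 1$. For random variables, $Y\cx Y'$ means that $\EE\varphi(Y)\le\EE\varphi(Y')$ for all convex $\varphi$, and $Y\icx Y'$ means the same for all nondecreasing convex $\varphi$. In a function of two positive variables $(\lambda,\mu)$, we always put
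\[
S=\lambda+\mu,\qquad D=\lambda-\mu .
\]
Once $\lambda_1,\dots,\lambda_d$ are given, such a function $G$ is identified with the matrix $[G(\lambda_k,\lambda_\ell)]$. The symbol $\asymp$ denotes equality up to universal positive factors.

\section{Decreasing Stepsizes}\label{sec:dec}

\subsection{The algorithm and its limiting loss}

The general algorithm of \cite{bbhs} is
\begin{equation}\label{eq:algo}
\begin{cases}
v_{n+1}=(1-\gamma_{n+1}q_n)v_n+\gamma_{n+1}p_n\nabla f(x_n,\xi_{n+1})^{\odot2},\\
m_{n+1}=(1-\gamma_{n+1}r_n)m_n+\gamma_{n+1}h_n\nabla f(x_n,\xi_{n+1}),\\
x_{n+1}=x_n-\gamma_{n+1}m_{n+1}/\sqrt{v_{n+1}+\varepsilon},
\end{cases}
\end{equation}
where $\varepsilon>0$, $v_0\ge0$, and operations on vectors are componentwise. The heavy ball method is the case $p_n=0$, $v_0=0$, $\varepsilon=1$.

\begin{assumption}\label{hyp}
Let $x_\star$ be a critical point of $F$.
\begin{enumerate}[i)]
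\item $\gamma_n=\gamma_0n^{-\alpha}$ with $\gamma_0>0$ and $\alpha\in(0,1)$, and $\gamma_{n+1}q_n\le1$.
\item $h_n,r_n,q_n,p_n$ are the values at $\sum_{k\le n}\gamma_k$ of nonnegative $C^1$ functions. The first three functions are nonincreasing, with positive limits $h,r,q$. The fourth has a finite limit $p$.
\item $f(x,\cdot)$ is integrable and $\nabla f(x,\cdot)$ is square integrable. The maps $\nabla f(\cdot,\xi)$ and $\nabla f(\cdot,\xi)^{\odot2}$ are locally Lipschitz, with constants integrable in $\xi$.
\item $\nabla^2F(x_\star)$ is positive definite. Near $x_\star$, $F$ is $C^3$, the map $x\mapsto\EE\nabla f(x,\xi)^{\odot2}$ is $C^2$, and $\EE\|\nabla f(x,\xi)\|^b$ is bounded for some $b>4$.
\end{enumerate}
\end{assumption}

Put $v_\star=(p/q)\EE\nabla f(x_\star,\xi)^{\odot2}$ and $V=\diag(\varepsilon+v_\star)^{-1/2}$. Define an orthogonal matrix $P$, a matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ and a matrix $C$ by
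\[
V^{1/2}\nabla^2F(x_\star)V^{1/2}=P\Lambda P^\T,\qquad
C=P^\T V^{1/2}\operatorname{Cov}(\nabla f(x_\star,\xi))V^{1/2}P .
\]
None of these objects depends on $h$ or $r$. We call a \emph{problem} any pair $(\Lambda,C)$, in any dimension, with $\Lambda$ positive diagonal and $C\succeq0$. Each problem arises from a quadratic $F$ with additive Gaussian noise.

In \eqref{eq:algo}, the raw rate is asymptotically $\gamma_n^2h$ and the effective rate is $\gamma_nh/r$. We therefore describe a \emph{tuning} by the pair $(g,h)$, where $g=h/r$. Define
\begin{equation}\label{eq:G}
G_{g,h}(\lambda,\mu)=\Big(\frac Sg+\frac{gD^2}{2h}\Big)^{-1},\qquad
X^{g,h}\sim\mathcal N(0,G_{g,h}\circ C).
\end{equation}
The central limit theorem of \cite[Sec.~3.3]{bbhs} gives the following. Under Assumption~\ref{hyp}, if the event $\{(v_n,m_n,x_n)\to(v_\star,0,x_\star)\}$ has positive probability, then conditionally on it $\gamma_n^{-1/2}(x_n-x_\star)$ converges in law to $V^{1/2}PX^{g,h}$. By Taylor's formula, under the same conditioning,
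\[
\frac{F(x_n)-F(x_\star)}{\gamma_n}\ \Rightarrow\ \cL_{g,h}:=\frac12\sum_{k=1}^d\lambda_k\big(X^{g,h}_k\big)^2,
\qquad\text{and}\qquad \EE\cL_{g,h}=\frac g4\tr C .
\]
At fixed $g$, a smaller $h$ means a longer memory $1/r$, hence more momentum. We also allow $h=\infty$ in \eqref{eq:G}. This is the classical limit law of the method without momentum, $x_{n+1}=x_n-g\gamma_{n+1}V\nabla f(x_n,\xi_{n+1})$; see \cite{pelletier}.

The law of $\cL_{g,h}$ is determined by the spectrum of
\[
A_{g,h}=\Lambda^{1/2}(G_{g,h}\circ C)\Lambda^{1/2}.
\]
If $C\ne0$, then $\log\PP(\cL_{g,h}>u)\sim-u/\|A_{g,h}\|$ as $u\to\infty$. We call $\|A_{g,h}\|$ the \emph{tail scale}.

\subsection{Comparison of two tunings}

\begin{theorem}\label{th:main}
Let $g,g'\in(0,\infty)$ and $h,h'\in(0,\infty]$. The following statements are equivalent.
\begin{enumerate}[i)]
\item $g\le g'$ and $h\le h'$.
\item $\cL_{g,h}\icx\cL_{g',h'}$ on every problem.
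\item On every problem, $\PP(\cL_{g,h}>u)\le\PP(\cL_{g',h'}>u)$ for all $u>2\,\EE\cL_{g',h'}$.
\end{enumerate}
\end{theorem}

In particular, a larger raw rate gives a heavier tail on some problem, however small the effective rate is made. When the effective rates agree, more can be said.

\begin{theorem}\label{th:equal}
Fix a problem, $g>0$, and $0<h<h'\le\infty$.
\begin{enumerate}[i)]
\item $A_{g,h}\prec A_{g,h'}$ and $\cL_{g,h}\cx\cL_{g,h'}$.
\item If $C$ commutes with $\Lambda$, the two losses have the same law. Otherwise, $\operatorname{Var}\cL_{g,h}<\operatorname{Var}\cL_{g,h'}$. If $C$ and $\Lambda$ have no common eigenvector, then $\|A_{g,h}\|<\|A_{g,h'}\|$.
\item For all $u_1,\dots,u_d>0$,
\[
\PP\big(|X^{g,h}_k|\le u_k\text{ for all }k\big)\le\PP\big(|X^{g,h'}_k|\le u_k\text{ for all }k\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Parts i) and iii) point in opposite directions for the same reason. Momentum preserves the law of the error in each eigendirection and weakens the dependence between directions. It becomes less likely that many of these errors are large together, and more likely that at least one of them is.
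\end{remark}

\begin{remark}
The proof of the convex order applies to $\sum_kc_k(X_k^{g,h})^2$ for any $c_k\ge0$. For the heavy ball method, this covers the limits of $\|x_n-x_\star\|^2/\gamma_n$ and $\|\nabla F(x_n)\|^2/\gamma_n$.
\end{remark}

\subsection{Size of the effect}

The tail scale depends on the noise, up to constants, only through its restrictions to certain spectral windows. Momentum narrows these windows. Let $t=g^2/h$. If $t>0$, partition $(0,\infty)$ into
\[
W_j=[4^{j-1}/t,\ 4^j/t)\quad(j\le0),\qquad W_j=[j^2/t,\ (j+1)^2/t)\quad(j\ge1).
\]
If $t=0$, take $W_j=[4^{j-1},4^j)$ for all $j\in\mathbb Z$. Let $C_j$ be the principal submatrix of $C$ indexed by $\{k:\lambda_k\in W_j\}$, and put $\mathfrak m_t=\max_j\|C_j\|$.

\begin{theorem}\label{th:size}
For every problem and every tuning,
\[
\frac g9\,\mathfrak m_t\le\|A_{g,h}\|\le20\,g\,\mathfrak m_t .
\]
For $0<\delta\le1/20$, the quantile of order $1-\delta$ of $\cL_{g,h}$ is $\asymp g\big(\tr C+\mathfrak m_t\log(1/\delta)\big)$.
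\end{theorem}

\begin{example}
Take $\lambda_k=k^2$ for $k\le d$, $C=\mathbf 1\mathbf 1^\T$ and $g=1$. For SGD, some window contains at least $d/4$ eigenvalues, so the quantile is $\asymp d\log(1/\delta)$. For $h=r=4$, each window contains at most two eigenvalues, so the quantile is $\asymp d+\log(1/\delta)$. This tuning does not slow down the noiseless dynamics. Its exponents solve $s^2+4s+4\lambda_k=0$ and have real part $-2$, whereas the slowest exponent of the gradient flow is $-1$.
\end{example}

\begin{remark}
These statements concern the limit law, so $n\to\infty$ comes before $\delta\to0$. We make no claim about large deviations for non-quadratic $F$. We also leave out $\alpha=1$, where the mean loss itself depends on $h$.
\end{remark}

\subsection{Related works}

A central limit theorem for the stochastic heavy ball is due to Gadat, Panloup and Saadane \cite{gps}. For isotropic noise, their limit for the position does not depend on the memory, in agreement with Th.~\ref{th:equal}-ii). Formula \eqref{eq:G} is given for \textsc{Adam} in \cite{bb}, for \eqref{eq:algo} in \cite{bbhs}, and for the heavy ball in \cite[Rem.~4.2]{li}. We know of no earlier stochastic ordering of the corresponding losses.

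The equivalence between momentum and SGD in \cite{yuan,wang}, and the Gaussian limit in \cite{lee}, concern memories that are short compared with the relaxation time of the iterates. In our notation this is $h=\infty$. The negative results of \cite{ganesh} concern the mean square error, and \cite{suv} deals with averaged iterates. The closest work in spirit is that of Can and G\"urb\"uzbalaban \cite{can}. They tune momentum methods for the entropic risk of the loss, which they compute on quadratics with isotropic Gaussian noise. Our comparisons hold for all nondecreasing convex criteria at once and for every noise covariance.

Several tools are borrowed. That multiplication by a correlation matrix produces majorization is due to Bapat and Sunder \cite{bapat}. The passage from majorization to the convex order is due to Marshall and Proschan \cite{mp}, and the passage to tail probabilities to Bakirov \cite{bakirov}. The proof of Th.~\ref{th:equal}-iii) is Royen's argument for the Gaussian correlation inequality \cite{royen,latala}, applied along the path given by the momentum parameter. For distinct $\lambda_k$, its limit as $h\to0$ is \v Sid\'ak's inequality \cite{sidak}.

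\section{Constant Stepsizes and Longer Memories}\label{sec:ext}

\subsection{The heavy ball up to the boundary of stability}

Given a problem, let $F(x)=\frac12x^\T\Lambda x$ and let $(\eta_n)$ be i.i.d.\ with law $\mathcal N(0,C)$. For $\gamma>0$ and $\beta\in(-1,1)$, consider
\begin{equation}\label{eq:hb}
m_{n+1}=\beta m_n+(1-\beta)(\Lambda x_n+\eta_{n+1}),\qquad x_{n+1}=x_n-\gamma m_{n+1}.
\end{equation}
The appropriate coordinates for a tuning are now
\[
g=\gamma,\qquad h=\frac{2\gamma(1-\beta)}{1+\beta}.
\]
The recursion is called stable if its linear part has spectral radius less than one. This holds exactly when $h\|\Lambda\|<4$. In that case, we write $\widetilde\cL_{g,h}$ for $F(x_n)$ in the stationary regime.

\begin{theorem}\label{th:const}
For two tunings $(g,h)$ and $(g',h')$ of \eqref{eq:hb}, the following statements are equivalent.
\begin{enumerate}[i)]
\item $g\le g'$ and $h\le h'$.
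\item On every problem where $(g',h')$ is stable, $(g,h)$ is stable and $\widetilde\cL_{g,h}\icx\widetilde\cL_{g',h'}$.
\item On every one-dimensional problem where $(g',h')$ is stable, $(g,h)$ is stable and $\EE\widetilde\cL_{g,h}\le\EE\widetilde\cL_{g',h'}$.
\end{enumerate}
\end{theorem}

Thus a comparison of means in dimension one implies a comparison of laws in every dimension. In particular, for each fixed $\gamma$, the stationary loss is nonincreasing in $\beta$ for the order $\icx$, over the whole range of stability.

\subsection{Several momentum variables}

Some methods keep running averages of the gradient with distinct rates $r_1,\dots,r_N>0$. They move along a combination of the current gradient and of these averages, with weights $w_0,\dots,w_N$ summing to one. We state the result for the linear diffusion that describes their small-step fluctuations:
\begin{equation}\label{eq:multi}
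dY=\Lambda X\,ds+C^{1/2}dB,\qquad dM^i=r_i(dY-M^ids),\qquad dX=-w_0\,dY-\sum_{i=1}^Nw_iM^ids .
\end{equation}
Here $B$ is a standard Brownian motion. When the drift of $(X,M^1,\dots,M^N)$ is stable, let $\cL_w=\frac12X^\T\Lambda X$ in the stationary regime. The effective rate is one, so the reference is the SGD loss $\cL_{1,\infty}$.

\begin{theorem}\label{th:multi}
If all the weights are nonnegative, then on every problem \eqref{eq:multi} is stable and $\cL_w\icx\cL_{1,\infty}$. If $C\ne0$, the two means are equal if and only if exactly one weight is nonzero.
\end{theorem}

The sign condition cannot be replaced by the requirement that the mean be preserved.

\begin{proposition}\label{prop:signed}
Let $(r_1,r_2)=(1,2)$ and $(w_0,w_1,w_2)=(1,3,-3)$. On every problem, \eqref{eq:multi} is stable, $\EE\cL_w=\EE\cL_{1,\infty}$ and $\operatorname{Var}\cL_w\le\operatorname{Var}\cL_{1,\infty}$. Nevertheless, on some three-dimensional problem $\cL_w$ has a strictly larger tail scale than $\cL_{1,\infty}$.
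\end{proposition}

\subsection{Related works}

The stationary covariance of \eqref{eq:hb} is studied in \cite{gitman,liu}. We derive its closed form again because we need it as an integral over an ellipse. That the stability region of a two-step method is an ellipse is classical \cite{nv}. Combinations of momentum variables appear in \cite{ma,lucas}. The identities \eqref{eq:virial} and \eqref{eq:fdt} below are spectral relatives of the fluctuation-dissipation relations of Yaida \cite{yaida}.

\section{Proofs for Section~\ref{sec:dec}}\label{sec:pdec}

\subsection{Preliminaries}

For $A\succeq0$ with eigenvalues $a_1\ge\dots\ge a_d$, let $L(A)=\frac12\sum_ka_kZ_k^2$, where the $Z_k$ are independent standard Gaussian variables. Then $\cL_{g,h}$ has the law of $L(A_{g,h})$. We use the following theorem of Bakirov \cite{bakirov} (see also \cite{roosta}), and only for Th.~\ref{th:main}-iii): for positive semidefinite matrices,
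\begin{equation}\label{eq:bak}
A\prec A'\ \text{ and }\ u>\tr A'=2\,\EE L(A')\quad\Longrightarrow\quad\PP(L(A)>u)\le\PP(L(A')>u).
\end{equation}

\begin{lemma}\label{lem:forms}
Let $A,A'\succeq0$ and let $R$ be a correlation matrix.
\begin{enumerate}[a)]
\item $R\circ A'\prec A'$.
\item If $A\prec A'$, then $L(A)\cx L(A')$ and $\det A\ge\det A'$.
\item If $A\preceq R\circ A'$, then $L(A)\icx L(A')$, and $\PP(L(A)>u)\le\PP(L(A')>u)$ for $u>\tr A'$.
\item Each of the two conclusions of c) implies $\|A\|\le\|A'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $(e_i)$ and $(e'_j)$ be orthonormal eigenbases of $R\circ A'$ and $A'$. The map $B\mapsto R\circ B$ preserves positivity (Schur's product theorem), the identity and the trace. Hence the matrix with entries $e_i^\T(R\circ e'_je_j'^\T)e_i$ is doubly stochastic. It sends the spectrum of $A'$ to that of $R\circ A'$, and Birkhoff's theorem concludes.

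b) For convex $\varphi$, the function $a\mapsto\EE\varphi(\frac12\sum a_kZ_k^2)$ is convex and symmetric. The function $a\mapsto(\prod a_k)^{1/d}$ is concave and symmetric on $\RR_+^d$.

c) By Weyl's monotonicity theorem, $L(A)\le L(R\circ A')$ pointwise. Apply a), b) and \eqref{eq:bak}.

d) For $s>0$, $\EE e^{sL(A)}$ is finite exactly when $s\|A\|<1$. Either conclusion transfers this finiteness from $A'$ to $A$.
\end{proof}

A symmetric function of $(\lambda,\mu)$ is a \emph{positive kernel} on an interval if all the matrices it defines there are positive semidefinite. It is \emph{strictly} positive if they are definite for distinct points. It is a \emph{correlation kernel} if it is positive and equals one on the diagonal.

A symmetric function $\psi$ is of \emph{negative type} if $e^{-u\psi}$ is a positive kernel for all $u>0$; see \cite{bcr}. Such functions form a convex cone, which contains every function $a(\lambda)+a(\mu)$. If $\psi$ is of negative type and takes positive values, then $1/\psi=\int_0^\infty e^{-u\psi}du$ is a positive kernel. The next fact is classical.

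\begin{lemma}\label{lem:chi}
The function $\chi(\lambda,\mu)=D^2/S$ is of negative type on $(0,\infty)$. For $c>0$, $(1+c\chi)^{-1}$ is a strictly positive correlation kernel.
\end{lemma}

\begin{proof}
The kernel $\lambda\mu/S=\int_0^\infty\lambda e^{-s\lambda}\mu e^{-s\mu}ds$ is strictly positive. Since $\chi=S-4\lambda\mu/S$,
\[
e^{-u\chi}=e^{-u\lambda}e^{-u\mu}\sum_{n\ge0}\frac{(4u\lambda\mu/S)^n}{n!}
\]
is strictly positive for $u>0$. So is $(1+c\chi)^{-1}=\int_0^\infty e^{-u}e^{-uc\chi}du$.
\end{proof}

\subsection{Two kernel inequalities}

We treat decreasing stepsizes ($\sigma=0$) and constant stepsizes ($\sigma=1$) together. Define
\[
G^\sigma_{g,h}=\frac g{S\,Q_h},\qquad Q_h=1-\frac{\sigma hS}8+\frac{g^2}{2h}\chi .
\]
Then $G^0_{g,h}=G_{g,h}$. For $\sigma=1$, we require $h<\infty$ and $\lambda,\mu\in(0,4/h)$, so that $Q_h>0$. For $\sigma=0$, terms containing $\sigma$ are absent.

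\begin{lemma}[Lowering the raw rate]\label{lem:h}
Let $h<h'$. There is a correlation kernel $R$ such that $R\,G^\sigma_{g,h'}-G^\sigma_{g,h}$ is a positive kernel on the domain of $G^\sigma_{g,h'}$. If $\sigma=0$, this difference is zero and $R$ is strictly positive.
\end{lemma}

\begin{proof}
Let $K=(1-\sigma hS/8)/Q_h$. For $\sigma=0$, $K=(1+\frac{g^2}{2h}\chi)^{-1}$. For $\sigma=1$, the identity
$\frac1{S(1-hS/8)}=\frac1S+\frac1{8/h-S}$ gives
\[
\frac1K=1+\frac{g^2}{2h}\Big(\chi(\lambda,\mu)+\chi\big(\tfrac4h-\lambda,\tfrac4h-\mu\big)\Big).
\]
In both cases $K$ is a correlation kernel by Lem.~\ref{lem:chi}, and it is strictly positive for $\sigma=0$. The same is then true of $R=\vartheta+(1-\vartheta)K$, where $\vartheta=h/h'\in[0,1)$. We have
\[
RQ_h=1-\frac{\sigma hS}8+\frac{g^2}{2h'}\chi=Q_{h'}+\frac{\sigma(h'-h)S}8 .
\]
Multiplying by $g/(SQ_hQ_{h'})$ yields
\[
R\,G^\sigma_{g,h'}-G^\sigma_{g,h}=\frac{\sigma g(h'-h)}{8\,Q_hQ_{h'}} .
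\]
The functions $Q_h$ and $Q_{h'}$ are of negative type and take positive values. The right-hand side is therefore a nonnegative multiple of a product of positive kernels.
\end{proof}

For the second inequality, we introduce, for finite $h$,
\begin{equation}\label{eq:phi}
\phi_{g,h}(z)=\frac{z-z^{-1}}{2g}+\frac{z-2+z^{-1}}h .
\end{equation}
This is a Joukowski map $az+b/z-2/h$ with $a>|b|$. It sends $\{|z|>1\}\cup\{\infty\}$ conformally onto the exterior of an ellipse $E_{g,h}$, and it fixes $\infty$. The ellipse has center $-2/h$, horizontal semi-axis $2/h$ and vertical semi-axis $1/g$. A real point $-\lambda$ is interior to it exactly when $0<\lambda<4/h$. For such $\lambda$, the function $T_\lambda=(\phi_{g,h}+\lambda)^{-1}$ is analytic on $\{|z|\ge1\}$ and vanishes at infinity.

\begin{lemma}\label{lem:int}
For $\lambda,\mu\in(0,4/h)$,
\[
G^1_{g,h}(\lambda,\mu)=\frac1{2\pi}\int_0^{2\pi}T_\lambda(e^{\ii\omega})\,T_\mu(e^{-\ii\omega})\,d\omega .
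\]
\end{lemma}

\begin{proof}
By symmetry and continuity, we may assume $D>0$. Since $1/T_\lambda(z)-1/T_\mu(1/z)=(z-z^{-1})/g+D$, the right-hand side equals
\[
\frac g{2\pi\ii}\oint_{|z|=1}\frac{T_\mu(1/z)-T_\lambda(z)}{z^2+gDz-1}\,dz .
\]
The denominator vanishes at some $z_0\in(0,1)$ and at $-1/z_0$. We have $1/z_0-z_0=gD$, and $\Delta=z_0+1/z_0$ satisfies $\Delta^2=4+g^2D^2$. Evaluate the first term by residues inside the circle and the second by residues outside. With $u=S/2-2/h$, the result is
\[
\frac g\Delta\big(T_\mu(1/z_0)-T_\lambda(-1/z_0)\big)
=\frac g\Delta\Big(\frac1{u+\Delta/h}-\frac1{u-\Delta/h}\Big)
=\frac{2gh}{g^2D^2+2hS-h^2S^2/4},
\]
which is $G^1_{g,h}$.
\end{proof}

\begin{lemma}[Lowering the effective rate]\label{lem:g}
If $g\le g'$, then $G^\sigma_{g',h}-G^\sigma_{g,h}$ is a positive kernel.
\end{lemma}

\begin{proof}
First let $\sigma=1$. Given points $\lambda_k\in(0,4/h)$ and a real vector $c$, put $\Phi(\zeta)=\sum_kc_k/(\zeta+\lambda_k)$ and $\Psi_g(z)=\Phi(\phi_{g,h}(1/z))$. The function $\Psi_g$ is analytic on the closed unit disc. By Lem.~\ref{lem:int}, its squared norm in the Hardy space $H^2$ is $c^\T G^1_{g,h}c$.

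The ellipses $E_{g,h}$ and $E_{g',h}$ share their horizontal axis, and the first is at least as tall as the second. So the exterior of the first is contained in the exterior of the second. Therefore
\[
\tau(z)=1\big/\phi_{g',h}^{-1}\big(\phi_{g,h}(1/z)\big)
\]
is an analytic self-map of the open disc with $\tau(0)=0$, and $\Psi_g=\Psi_{g'}\circ\tau$ (a composition of functions). Littlewood's subordination theorem \cite[Th.~1.7]{duren} states that composition with such a map does not increase the $H^2$ norm. This proves the case $\sigma=1$.

For $\sigma=0$ and $h<\infty$, pass to the limit using $\epsilon^{-1}G^1_{\epsilon g,\epsilon^2h}\to G^0_{g,h}$ as $\epsilon\to0$. For $h=\infty$, the difference is the positive kernel $(g'-g)/S$.
\end{proof}

Put $A^\sigma_{g,h}=\Lambda^{1/2}(G^\sigma_{g,h}\circ C)\Lambda^{1/2}$. Entrywise multiplication commutes with multiplication by diagonal matrices. Hence Lem.~\ref{lem:h}, Lem.~\ref{lem:g} and Schur's product theorem show that, if $g\le g'$ and $h\le h'$, there is a correlation matrix $R$ with
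\begin{equation}\label{eq:chain}
A^\sigma_{g,h}\preceq A^\sigma_{g',h}\preceq R\circ A^\sigma_{g',h'} .
\end{equation}
For $\sigma=1$, this holds under the condition $h'\|\Lambda\|<4$.

\subsection{Proof of Th.~\ref{th:main}}

By \eqref{eq:chain} and Lem.~\ref{lem:forms}-c), statement i) implies ii) and iii).

Conversely, by Lem.~\ref{lem:forms}-d), each of ii) and iii) implies $\|A_{g,h}\|\le\|A_{g',h'}\|$ on every problem. For $d=1$ and $C=1$, this reads $g\le g'$. Next, take $C=\mathbf 1\mathbf 1^\T$ and $\lambda_k=(M+k\epsilon)^2$, with $M,\epsilon>0$. As $M\to\infty$,
\[
(A_{g,h})_{k\ell}\to a\big((k-\ell)\epsilon\big),\qquad\text{where}\quad a(u)=\frac g{2(1+g^2u^2/h)} .
\]
The norm of this Toeplitz matrix lies between its average and its largest row sum. As $d\to\infty$, it therefore tends to $\sum_{j\in\mathbb Z}a(j\epsilon)$. Finally, as $\epsilon\to0$,
\[
\epsilon\sum_{j\in\mathbb Z}a(j\epsilon)\to\int_\RR a(u)\,du=\frac\pi2\sqrt h\ \in(0,\infty].
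\]
Taking the same three limits for $(g',h')$ gives $h\le h'$. \qed

\subsection{Proof of Th.~\ref{th:equal}}

Write $A=A_{g,h}$ and $A'=A_{g,h'}$. By Lem.~\ref{lem:h}, $A=R\circ A'$ for a strictly positive correlation kernel $R$. Part i) follows from Lem.~\ref{lem:forms}.

\medskip\noindent\textbf{Strict inequalities.}
The variance of $L(A)$ is $\frac12\sum_{k,\ell}A_{k\ell}^2$. Moreover, $0<G_{g,h}\le G_{g,h'}$, with equality exactly when $\lambda=\mu$. This proves the first two assertions of ii).

Suppose that $\|A\|=\|A'\|$, and let $e$ be a unit top eigenvector of $A$. Let $e_\lambda$ denote its nonzero projections on the eigenspaces of $\Lambda$. The matrix
\[
\varrho=R\circ ee^\T=\sum_{\lambda,\mu}R(\lambda,\mu)\,e_\lambda e_\mu^\T
\]
is positive semidefinite and has trace one. Since $R$ is strictly positive, its range is the span of the $e_\lambda$. Now $\tr(A'\varrho)=e^\T Ae=\|A'\|$, so $A'e_\lambda=\|A'\|e_\lambda$ for each $\lambda$. On the other hand, $A'e_\lambda=\Theta Ce_\lambda$, where $\Theta=\diag\big(\sqrt{\lambda_k\lambda}\,G_{g,h'}(\lambda_k,\lambda)\big)$ is invertible and has $e_\lambda$ as an eigenvector. Hence $e_\lambda$ is an eigenvector of both $C$ and $\Lambda$.

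\medskip\noindent\textbf{Boxes.}
For $t\ge0$, let $\Gamma_t=G_{g,g^2/t}\circ C$, which is a smooth function of $t$. For $J\subset\{1,\dots,d\}$, let $d_J(t)$ be the principal minor of $\Gamma_t$ indexed by $J$, with $d_\emptyset=1$. Lem.~\ref{lem:h} and Lem.~\ref{lem:forms}-a), b), applied to the submatrices, show that $d_J'(t)\ge0$.

Let $Y_t=(X_k^2/2)_{k\le d}$ with $X\sim\mathcal N(0,\Gamma_t)$, and let $\widehat Y_t$ be the sum of three independent copies of $Y_t$. For $s\in\RR_+^d$,
\[
\EE e^{-\langle s,Y_t\rangle}=\det\big(I+\diag(s)\Gamma_t\big)^{-1/2}=\Big(\sum_Jd_J(t)\prod_{k\in J}s_k\Big)^{-1/2}.
\]
Differentiate in $t$, and write $\partial_J=\prod_{k\in J}\partial_k$. For $\varphi(y)=e^{-\langle s,y\rangle}$ we obtain
\begin{equation}\label{eq:royen}
\frac d{dt}\EE\varphi(Y_t)=-\frac12\sum_{J\ne\emptyset}d_J'(t)\,\EE\big[(-1)^{|J|}\partial_J\varphi(\widehat Y_t)\big].
\end{equation}
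By linearity, \eqref{eq:royen} holds for $\varphi(y)=\prod_kb_k(e^{-y_k})$ when the $b_k$ are polynomials. If they are nonnegative and nondecreasing on $[0,1]$, then $(-1)^{|J|}\partial_J\varphi\ge0$ on $\RR_+^d$, so $\EE\varphi(Y_t)$ is nonincreasing in $t$.

Bernstein polynomials preserve nonnegativity and monotonicity. The conclusion therefore extends to continuous nonnegative nondecreasing $b_k$. By dominated convergence, it extends to the indicators of $[e^{-u_k^2/2},1]$. Since $t=g^2/h$, this is iii). \qed

\subsection{Proof of Th.~\ref{th:size}}

Suppose first that $t>0$. After replacing each $\lambda_k$ by $t\lambda_k$, we have
\[
A_{g,h}=g\,N\circ C,\qquad N=\frac{\sqrt{\lambda\mu}}{S+D^2/2}.
\]
The windows become $W_j=[b_j^2,b_{j+1}^2)$, where $b_j=2^{j-1}$ for $j\le1$ and $b_j=j$ for $j\ge1$. Note that $b_{j+1}\le2b_j$.

The \emph{multiplier norm} of a function on $W_i\times W_j$ is the smallest constant by which entrywise multiplication by this function can increase the spectral norm of a matrix, the rows and columns being attached to points of $W_i$ and $W_j$. It is subadditive and submultiplicative. It is at most $\sup|a|\sup|b|$ for a product $a(\lambda)b(\mu)$. By Schur's theorem \cite[Sec.~5.5]{hj}, it is at most one for the restriction of a correlation kernel.

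\medskip\noindent\textbf{Lower bound.}
We have $1/N=\sqrt{\lambda/\mu}+\sqrt{\mu/\lambda}+D^2/(2\sqrt{\lambda\mu})$. Subtracting the midpoint of $W_j$ from both variables shows that the multiplier norm of $D$ on $W_j\times W_j$ is at most $b_{j+1}^2-b_j^2\le3b_j$. That of $1/N$ is thus at most $2+2+9/2<9$. Hence $\|C_j\|\le9\|N\circ C\|$.

\medskip\noindent\textbf{Upper bound.}
Let $n_{ij}=n_{ji}$ be the multiplier norm of $N$ on $W_i\times W_j$. Since $C\succeq0$, each block of $C$ has norm at most $\mathfrak m_t$. It follows that $\|N\circ C\|\le\mathfrak m_t\sup_i\sum_jn_{ij}$.

Let $K=(1+\chi/2)^{-1}$, which is a correlation kernel. Then
\[
N=K\,\frac{\sqrt{\lambda\mu}}S,\qquad\text{and}\qquad N=(1-K)\,\frac{2\sqrt{\lambda\mu}}{D^2}\quad\text{for }\lambda\ne\mu .
\]
The first form shows that $2N$ is a correlation kernel, so $n_{ij}\le1/2$. Together with $1/S=\int_0^\infty e^{-s\lambda}e^{-s\mu}ds$, it also gives
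\begin{equation}\label{eq:n1}
n_{ij}\le b_{i+1}b_{j+1}/b_j^2=4\cdot2^{i-j}\qquad(i\le j\le1).
\end{equation}
For $j\ge i+2$, we use the second form and $1/(\mu-\lambda)=\int_0^\infty e^{s\lambda}e^{-s\mu}ds$. This gives $n_{ij}\le8b_{i+1}b_j/(b_j^2-b_{i+1}^2)^2$. In particular,
\[
n_{ij}\le\frac2{(j-i-1)^2}\quad(1\le i\le j-2),\qquad
n_{ij}\le\frac{2^{i+2}}{(j-1)^2}\quad(i\le0,\ j\ge2).
\]
A row with index $i\le1$ therefore sums to at most $12+4\pi^2/6$. A row with index $i\ge2$ sums to at most $8+3/2+4\pi^2/6$. Both numbers are less than $20$.

If $t=0$, then $N=\sqrt{\lambda\mu}/S$. The lower bound is proved in the same way, and \eqref{eq:n1} holds for all $i\le j$ with $b_j=2^{j-1}$. The row sums are then at most $12$.

\medskip\noindent\textbf{Quantiles.}
Let $A=A_{g,h}$, which we may assume to be nonzero, and let $L=L(A)$. Since $-\frac12\log(1-x)\le x$ on $[0,1/2]$, we have $\EE e^{L/(2\|A\|)}\le e^{\tr A/(2\|A\|)}$. By Markov's inequality, the quantile is at most $\tr A+2\|A\|\log(1/\delta)$.

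In the other direction, $L\ge\frac12\|A\|Z_1^2$, so the quantile is at least a constant times $\|A\|\log(1/\delta)$. Also $\EE L^2\le3(\EE L)^2$, so the Paley--Zygmund inequality gives $\PP(L>\frac14\tr A)\ge1/12>\delta$. The quantile is thus at least $\frac14\tr A$. Since $\tr A=\frac g2\tr C$, the proof is complete. \qed

\section{Proofs for Section~\ref{sec:ext}}\label{sec:pext}

\subsection{Proof of Th.~\ref{th:const}}

Eliminating $m_n$ from \eqref{eq:hb} gives
\[
\frac{x_{n+1}-x_{n-1}}{2g}+\frac{x_{n+1}-2x_n+x_{n-1}}h+\Lambda x_n=-\eta_{n+1}.
\]
The nonzero characteristic roots of the $k$-th coordinate solve $\phi_{g,h}(z)=-\lambda_k$. By the mapping properties of \eqref{eq:phi}, they all lie in the open unit disc exactly when $h\lambda_k<4$. In that case the transfer function of this coordinate is $-T_{\lambda_k}$, up to a time shift common to all coordinates. By Parseval's identity and Lem.~\ref{lem:int}, the stationary law of $x_n$ is $\mathcal N(0,G^1_{g,h}\circ C)$. So $\widetilde\cL_{g,h}$ has the law of $L(A^1_{g,h})$.

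Now i) implies ii) by \eqref{eq:chain} and Lem.~\ref{lem:forms}-c), and ii) clearly implies iii). Assume iii). The assertion about stability gives $h\le h'$. For $d=1$ and $C=1$, we have $\EE\widetilde\cL_{g,h}=g/(4-h\lambda)$. Letting $\lambda\to0$ gives $g\le g'$. \qed

\subsection{Proof of Th.~\ref{th:multi}}

Put
\[
\kappa(s)=w_0+\sum_{i=1}^N\frac{w_ir_i}{s+r_i},\qquad U_\lambda(s)=\frac1{s+\lambda\kappa(s)} .
\]
An eigenvalue $s$ of the drift with $\re s\ge0$ would solve $s+\lambda_k\kappa(s)=0$ for some $k$. For nonnegative weights, $\re\kappa(s)>0$ on this half-plane, so the drift is stable.

For any stable choice of weights, the transfer function of $X_k$ is $-\kappa U_{\lambda_k}$. The stationary covariance of $X$ is then $G_w\circ C$, where
\begin{equation}\label{eq:Gw}
G_w(\lambda,\mu)=\frac1{2\pi}\int_\RR|\kappa|^2\,U_\lambda\overline{U_\mu}\,d\omega
\end{equation}
and all functions are evaluated at $s=\ii\omega$. Setting $K=S\,G_w$, we see that $\cL_w$ has the law of $L(K\circ A_{1,\infty})$.

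We use one consequence of Cauchy's theorem. If a rational function $\Psi$ has no pole in $\{\re s\ge0\}$ and $s\Psi(s)\to c$ at infinity, then the principal value of $\frac1{2\pi}\int\Psi(\ii\omega)d\omega$ is $c/2$. This applies to $\kappa U_\lambda$ with $c=w_0$, and to $U_\lambda$ with $c=1$.

\medskip\noindent\textbf{Positivity of $K$.}
From the definition of $U_\lambda$,
\[
\kappa U_\lambda+\overline{\kappa U_\mu}=\big(S|\kappa|^2-2\rho\big)U_\lambda\overline{U_\mu},
\qquad\text{where}\quad\rho(\omega)=-\re(\ii\omega\bar\kappa)=\sum_{i=1}^N\frac{w_ir_i\omega^2}{r_i^2+\omega^2}\ge0 .
\]
Integrating, we obtain
\begin{equation}\label{eq:virial}
K(\lambda,\mu)=w_0+\frac1\pi\int_\RR\rho\,U_\lambda\overline{U_\mu}\,d\omega ,
\end{equation}
so $K$ is a positive kernel.

\medskip\noindent\textbf{The diagonal of $K$.}
Since $\re U_\lambda=\lambda|U_\lambda|^2\re\kappa$,
\begin{equation}\label{eq:fdt}
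1-K(\lambda,\lambda)=\frac\lambda\pi\int_\RR\big(\re\kappa-|\kappa|^2\big)|U_\lambda|^2d\omega .
\end{equation}
For $\omega\ne0$, the numbers $1$ and $r_i/(r_i+\ii\omega)$ are distinct points of the circle $\{|z|^2=\re z\}$. Their convex combination $\kappa$ lies on this circle if only one weight is nonzero, and strictly inside it otherwise. Thus $K(\lambda,\lambda)=1$ for all $\lambda$ in the first case, and $K(\lambda,\lambda)<1$ for all $\lambda$ in the second. This proves the assertion on the means.

Finally, $R=K+\diag(1-K_{kk})$ is a correlation matrix, and $K\circ A_{1,\infty}\preceq R\circ A_{1,\infty}$. Lem.~\ref{lem:forms}-c) concludes. \qed

\subsection{Proof of Prop.~\ref{prop:signed}}

Here $\kappa(s)=(s^2+2)/(s^2+3s+2)$. The characteristic polynomial attached to $\lambda$ is $s^3+(3+\lambda)s^2+2s+2\lambda$. It is stable by the Routh--Hurwitz criterion, because $2(3+\lambda)>2\lambda$.

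Write $H_\lambda=\kappa U_\lambda=1/(s+e(s)+\lambda)$, where $e(s)=3s^2/(s^2+2)$. Since $e$ is even,
\[
H_\lambda(s)H_\mu(-s)=\frac{H_\lambda(s)-H_\mu(-s)}{\mu-\lambda-2s}.
\]
For $\mu>\lambda$, insert this into \eqref{eq:Gw}. Close the contour to the right for the first term and to the left for the second. The only pole enclosed is $s_0=(\mu-\lambda)/2$, in the first term. This gives $G_w=\frac12H_\lambda(s_0)=1/(S+2e(D/2))$. By symmetry and continuity, for all $\lambda,\mu>0$,
\[
K=S\,G_w=\Big(1+\frac{6D^2}{S(D^2+8)}\Big)^{-1}.
\]
This function equals one on the diagonal and takes values in $(0,1]$. The assertions on the mean and the variance follow.

Now take $(\lambda_1,\lambda_2,\lambda_3)=(1,2,M)$. Then $K_{12}=9/11$, while $K_{13}$ and $K_{23}$ tend to one as $M\to\infty$. For $c=(1,1,-2)^\T$, we get $c^\T Kc\to-4/11$. Fix $M$ so large that $K$ has a negative eigenvalue. Define $C$ by the equation $A_{1,\infty}=I-\epsilon\mathbf 1\mathbf 1^\T$. For $\epsilon=0$ this gives $C=2I$, so $C$ is positive definite for small $\epsilon>0$. For such $\epsilon$,
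\[
\|K\circ A_{1,\infty}\|=\|I-\epsilon K\|>1=\|A_{1,\infty}\| ,
\]
which is the required inequality between the tail scales. \qed

\end{document}
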